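\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\hn}{\hat{n}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\he}{\hat{e}}

\title{A Nested Compression Technique for Determining the\\ Label Complexity of Disagreement-Based Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

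\begin{document}
\maketitle

\begin{abstract}
Wiener, Hanneke, and El-Yaniv bounded the label complexity of the CAL algorithm above and below in terms of the version space compression set size. Even after later refinements, the two bounds differ by the logarithm of the passive sample complexity. We close this gap with the \emph{nested compression set size}: the least number of training points that reproduce the version space each time the sample doubles. For every concept space and realizable distribution, it determines the label complexity up to universal constant factors and an additive $\log(1/\delta)$, where $\delta$ is the failure probability. The original compression set size provably cannot do this. Whenever the original lower bound is not of the right order, we also identify the label complexity at fixed confidence up to a factor $1+o(1)$. As applications, we obtain the exact worst-case rate $(\log(1/\eps))^{(k+1)/2}$ for linear separators under Gaussian mixtures in $\R^k$, and a bound for axis-aligned rectangles that is minimax optimal up to a universal constant for small $\eps$.
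\end{abstract}

\section{Introduction}

An active learner observes unlabeled examples and chooses which labels to ask for. The basic disagreement-based method is the algorithm of \citet{CAL94}, known as CAL. It asks for a label exactly when the classifiers consistent with the earlier data disagree on the new point. Its \emph{label complexity} $\Lambda(\eps,\delta)$ is the number of labels after which, with probability at least $1-\delta$, all consistent classifiers have error rate at most $\eps$. We write $M(\eps,\delta)$ for the number of i.i.d.\ labeled examples that gives the same guarantee. This article is about the value of $\Lambda(\eps,\delta)$ for a given concept space, distribution, and target.

Bounds based on the disagreement coefficient \citep{H11} can be loose by a factor of the VC dimension, and the star number \citep{HY15,H24} does not take the distribution into account. The sharpest general analysis uses the \emph{version space compression set size} $\hn$ \citep{H07,EW10}. Let $\B_{\hn}(t,\delta)$ be its $(1-\delta)$-quantile on $t$ examples. The main theorem of \citet[Theorem 9]{WHE15} bounds $\Lambda(\eps,\delta)$ below by a maximum of such quantiles, and above by a similar maximum times two logarithmic factors. One of these factors was removed by \citet{H16}, through a bound on the region of disagreement that \citet{HK21} refined further. The best bounds we know of thus read
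\begin{equation}\label{eq:old}
\max_{t\le M(\eps,1-\delta)}\B_{\hn}(t,2\delta)\;\le\;\Lambda(\eps,\delta)\;\lesssim\;\Big(\max_{t\le M}\B_{\hn}(t,\delta')+\log\frac1{\delta'}\Big)\log(2M),
\end{equation}
where $\delta<1/2$, $M=M(\eps,\delta/2)$, and $\delta'$ is of order $\delta/\log(2M)$. The remaining factor is typically at least $\log(1/\eps)$. In the problems where active learning helps most, this is the entire dependence on $\eps$.

We remove the gap. We ask for a single subset of the data that reproduces the version space at all of the times $1,2,4,\ldots$, and call its least size $\hk$. Our main result, Theorem~\ref{thm:main}, states that
\[
\Lambda(\eps,\delta)+\log\frac1\delta\;\asymp\;\B_{\hk}\big(M(\eps,\delta),\delta\big)+\log\frac1\delta ,
\]
with universal constants, and with the same $\eps$ and $\delta\le1/2$ on both sides. The theorem also expresses this quantity through the marginal distributions of one compression set size per scale. A change of complexity measure is unavoidable. Appendix~\ref{app:sep} gives two problems with the same $\hn$ and the same $M(\eps,\cdot)$ whose label complexities differ by a factor of order $\log(1/\eps)$. It also shows that the additive term cannot be dropped in either direction.

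Our second result, Theorem~\ref{thm:sharp}, concerns the leading constant. If $\he(S_t)$ counts the examples among the first $t$ whose removal changes the version space, then
\[
\Lambda(\eps,\delta)=\sum_{t\le M(\eps,1/2)}\frac{\E\,\he(S_t)}{t}+\text{an error term of Bernstein type}.
\]
For fixed $\delta$, the error term is negligible unless $\Lambda$ is already of the order of the largest median of $\hn$. The theorem also improves \eqref{eq:old} in its own terms: medians of $\hn$ suffice for every $\delta$, and the iterated logarithm disappears (Corollary~\ref{cor:char}).

We then return to the two examples of \citet{WHE15}. For linear separators under Gaussian mixtures, the known exponents of $\log(1/\eps)$ were $k$ from above and $(k-1)/2$ from below. We show that the worst-case exponent is $(k+1)/2$, and for a single Gaussian we find the rate for every target. For rectangles of probability $p$ under product distributions, we show that the factor $1/p$ adds to the $\log(1/\eps)$ term instead of multiplying it. Section~\ref{sec:noise} records a consequence for noisy labels.

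\section{Preliminary Definitions}

Let $\F$ be a set of classifiers $\cX\to\{-1,+1\}$, let $f^*\in\F$ be the target, and let $P$ be a distribution on $\cX$. The error rate of $h$ is $\er(h)=P(h\ne f^*)$. Let $x_1,x_2,\ldots$ be i.i.d.\ with law $P$, and let $S_m=(x_1,\ldots,x_m)$. Outside Section~\ref{sec:noise}, every point is labeled by $f^*$. A subset of a sample means a subsequence. As is customary, we assume that the quantities below are measurable.

The symbol $\cH$ always denotes a subset of $\F$ containing $f^*$. For a sample $S$, let
\begin{gather*}
\cH[S]=\{h\in\cH: h=f^*\text{ on }S\},\\
\DIS(\cH)=\{x:\exists h\in\cH,\ h(x)\ne f^*(x)\},\qquad \Delta\cH=P(\DIS(\cH)).
\end{gather*}
Note that $\cH[S]=\cH$ if and only if $S$ has no point in $\DIS(\cH)$. The \emph{version space} is $V_m=\F[S_m]$, with $V_0=\F$. We put $\Delta_m=\Delta V_m$ and $u_m=\E\Delta_m$; both are nonincreasing in $m$. The relations $\lesssim$, $\gtrsim$, and $\asymp$ hide positive universal constants, and a subscript indicates a parameter on which the constants may depend.

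\begin{definition}[Version Space Compression Set Size]
Let $\hn(\cH,S)$ be the least size of a set $C\subseteq S$ with $\cH[C]=\cH[S]$. We abbreviate $\hn(S)=\hn(\F,S)$.
\end{definition}

The new quantity is the following.

\begin{definition}[Nested Compression Set Size]
Let $\hk(S_m)$ be the least size of a set $C\subseteq S_m$ such that $\F[C\cap S_t]=V_t$ for every $t\in\{1,2,4,\ldots\}$ with $t\le m$.
\end{definition}

Split the data into blocks $Z_0=(x_1)$ and $Z_i=(x_t:2^{i-1}<t\le 2^i)$ for $i\ge1$. Let
\[
n_0=\hn(\F,Z_0),\qquad n_i=\hn(V_{2^{i-1}},Z_i)\quad(i\ge1).
\]
Given the condition on $C$ at time $2^{i-1}$, the condition at time $2^i$ says that $V_{2^{i-1}}[C\cap Z_i]=V_{2^i}$. The blocks can therefore be optimized separately, and
\[
\hk(S_m)=\sum_{i=0}^{\lfloor\log_2m\rfloor}n_i .
\]
Let $\B_{\hn}(m,\delta)$ be the least integer $b\ge0$ with $\P(\hn(S_m)\le b)\ge1-\delta$, and define $\B_{\hk}(m,\delta)$ in the same way. We will also use a quantity that involves only the marginal laws of the $n_i$:
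\[
\Gamma(m,\delta)=\inf_{0<\lambda\le1}\frac{\psi_m(\lambda)+\ln(1/\delta)}{\lambda},
\qquad\text{where}\quad
\psi_m(\lambda)=\sum_{i=0}^{\lfloor\log_2m\rfloor}\ln\E e^{\lambda n_i}.
\]

Finally, call a point of $S$ \emph{indispensable} if deleting it changes $\F[S]$, and let $\he(S)$ be the number of such points. They belong to every compression set, so $\he(S)\le\hn(S)$, as observed by \citet{WHE15}. The classical leave-one-out argument \citep{E65,GW01} gives
\begin{equation}\label{eq:loo}
w_t:=\E\,\he(S_t)=t\,\P(x_t\in\DIS(V_{t-1}))=t\,u_{t-1}.
\end{equation}

\section{Relating $\hk$ and the Region of Disagreement}

In this section we compare $n_i$ with $a_i:=2^i\Delta_{2^i}$. We begin with a compression bound in the form of an exponential moment. Its right-hand side is exactly $1$, which will let us combine any number of scales at no cost. The idea of passing to subsamples that contain the compression set comes from the analysis of stable compression schemes \citep{BHMZ20,HK21}; see \citet{CG23} for related tail bounds.

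\begin{lemma}\label{lem:comp}
For any $\cH$ and any i.i.d.\ sample $Z$ of size $r$ from $P$,
\[
\E\exp\Big(\frac r2\,\Delta\cH[Z]-\frac54\,\hn(\cH,Z)\Big)\le1 .
\]
\end{lemma}
\begin{proof}
Write $D=\Delta\cH[Z]$ and $n=\hn(\cH,Z)$. For $J\subseteq\{1,\ldots,r\}$, let $Z_J$ be the corresponding subsample, let $D_J=\Delta\cH[Z_J]$, and put
\[
W_J=\ind\{\cH[Z_J]=\cH[Z]\}\,e^{(r-|J|)D_J}.
\]
Given $Z_J$, the indicator equals $1$ with probability $(1-D_J)^{r-|J|}$. Hence $\E W_J\le1$. Now fix $Z$ and a compression set of size $n$. Every $J$ that contains this set has $\cH[Z_J]=\cH[Z]$ and $D_J=D$. Therefore
\[
2^{-r}\sum_JW_J\ge 2^{-n}\Big(\frac{1+e^D}{2}\Big)^{r-n}\ge2^{-n}e^{(r-n)D/2}\ge\exp\Big(\frac{rD}2-\Big(\frac12+\ln2\Big)n\Big).
\]
Take expectations and use $\frac12+\ln2<\frac54$.
\end{proof}

Let $q_i$ be the number of points $x_t$ of $Z_i$ with $x_t\in\DIS(V_{t-1})$. These are the points of $Z_i$ at which the version space changes, so $n_i\le q_i$, and $n_0=q_0\le1$. Let $\cG_i=\sigma(S_{2^i})$, and let $\cG_{-1}$ be trivial.

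\begin{lemma}\label{lem:scale}
For every $i\ge0$ and $\lambda\in[0,1]$,
\begin{align}
\E\big[e^{\lambda(a_i-5n_i)/4}\mid\cG_{i-1}\big]&\le1, &
\E\big[e^{\lambda(q_{i+1}-2a_i)}\mid\cG_i\big]&\le1,\label{eq:cond}\\
\E e^{\lambda a_i/10}&\le\E e^{\lambda n_i}, &
\E e^{\lambda n_{i+1}}&\le\E e^{2\lambda a_i}.\label{eq:mgf}
\end{align}
Moreover, $\E q_{i+1}\le\E a_i\le5\,\E n_i$.
\end{lemma}
\begin{proof}
Condition on $\cG_{i-1}$, and apply Lemma~\ref{lem:comp} to $Z_i$ and the version space that precedes it. Since $|Z_i|\ge2^{i-1}$, this gives the first inequality of \eqref{eq:cond} for $\lambda=1$. Jensen's inequality extends it to $\lambda<1$ and also gives $\E a_i\le5\E n_i$.

Next, $q_{i+1}$ is at most the number of points of $Z_{i+1}$ in $\DIS(V_{2^i})$. Given $\cG_i$, this number is binomial with mean $a_i$. So $\E q_{i+1}\le\E a_i$, and the second inequality of \eqref{eq:cond} follows from $e^\lambda-1\le2\lambda$. As $n_{i+1}\le q_{i+1}$, it implies the second inequality of \eqref{eq:mgf}. Finally, by Cauchy--Schwarz and \eqref{eq:cond},
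\[
\E e^{\lambda a_i/10}\le\big(\E e^{\lambda(a_i-5n_i)/5}\big)^{1/2}\big(\E e^{\lambda n_i}\big)^{1/2}\le\E e^{\lambda n_i}.\qedhere
\]
\end{proof}

\section{Sharp Analysis of CAL}\label{sec:cal}

CAL reads $x_1,x_2,\ldots$ in order and requests the label of $x_t$ if and only if $x_t\in\DIS(V_{t-1})$. The other labels can be inferred, so it always knows $V_t$. When its label budget is spent, it returns an arbitrary element of the current version space. The number of requests among the first $m$ points is
\[
N(m)=\sum_{t=1}^m\ind\{x_t\in\DIS(V_{t-1})\}.
\]
Our first result sharpens the data-dependent bound of \citet[Lemma 5]{WHE15}. It has no factor depending on $m$, and it holds for all $m$ at once.

\begin{lemma}\label{lem:path}
For every $m\ge1$ we have $\hk(S_m)\le N(m)$ and $\E N(m)\le6\,\E\hk(S_m)$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
N(m)\le11\,\hk(S_m)+9\ln(2/\delta)\qquad\text{for all }m\ge1.
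\]
\end{lemma}
\begin{proof}
Let $I=\lfloor\log_2m\rfloor$. Then $\hk(S_m)\le\sum_{i=0}^Iq_i\le N(m)\le n_0+\sum_{i=0}^Iq_{i+1}$. Together with Lemma~\ref{lem:scale}, this proves the first two claims. By \eqref{eq:cond} and the maximal inequality for nonnegative supermartingales, each of the following holds for all $I$ simultaneously with probability at least $1-\delta/2$:
\begin{equation}\label{eq:ville}
\sum_{i=0}^Iq_{i+1}\le2\sum_{i=0}^Ia_i+\ln\frac2\delta,\qquad\quad
\sum_{i=0}^Ia_i\le5\sum_{i=0}^In_i+4\ln\frac2\delta .
\end{equation}
Combining the two gives the last claim.
\end{proof}

We turn to the label complexity. Fix $\eps\in(0,1)$, and let
\[
T=\min\Big\{t\ge0:\sup_{h\in V_t}\er(h)\le\eps\Big\},\qquad Q=N(T),
\]
\[
M(\eps,\delta)=\min\{m\ge1:\P(T>m)\le\delta\},\qquad
\Lambda(\eps,\delta)=\min\{n\ge1:\P(Q>n)\le\delta\}.
\]
We assume that $M(\eps,1/2)<\infty$. This holds whenever $\F$ has finite VC dimension $d$; indeed, for $d\ge1$ and $\eps\le1/2$, \citet{BEHW89} show that
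\begin{equation}\label{eq:vc}
M(\eps,1/2)\lesssim(d/\eps)\ln(1/\eps).
\end{equation}
We also assume that some $h\in\F$ has $\er(h)>\eps$, since otherwise no label is needed. Then $T\ge1$, and CAL makes a request at time $T$, because the version space changes at that time. Hence $Q\ge1$, and a budget $n$ suffices exactly when $Q\le n$. So $M$ and $\Lambda$ are the quantities studied by \citet{WHE15}.

\begin{theorem}\label{thm:main}
For any $\delta\in(0,1/2]$, with $m=M(\eps,\delta)$,
\[
\Lambda(\eps,\delta)+\ln\frac1\delta\;\asymp\;\B_{\hk}(m,\delta)+\ln\frac1\delta\;\asymp\;\Gamma(m,\delta).
\]
\end{theorem}

The main difficulty is the lower bound on $\Lambda$. The run of CAL may last until time $M(\eps,\delta)$ only with probability about $\delta$, and the compression sizes may be large only on other rare events. We need these events to occur together. In a Poisson sample they are positively correlated, by the following form of Harris's inequality \citep[Theorem 20.4]{LP17}. If $\eta$ is a Poisson process with $\sigma$-finite intensity, and $f,g$ are bounded measurable functions that do not increase when points are added, then $\E[f(\eta)g(\eta)]\ge\E f(\eta)\,\E g(\eta)$. By induction, the same holds for any finite product of nonnegative functions of this kind. We also need a simple restart property.

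\begin{lemma}\label{lem:restart}
For all positive integers $j,b,m$,
\[
\P(T>jb)\le\P(T>b)^j,\quad \P(Q>jb)\le\P(Q>b)^j,\quad \P(N(m)\ge jb)\le\P(N(m)\ge b)^j .
\]
Also, $N(2m)-N(m)$ is stochastically dominated by $N(m)$.
\end{lemma}
\begin{proof}
Let $\tau$ be a finite stopping time. Use primes for quantities computed from $x_{\tau+1},x_{\tau+2},\ldots$, starting again from $\F$. They have the original laws and are independent of the past. Since $V_{\tau+t}\subseteq V'_t$, we have $T\le\tau+T'$ and $N(\tau+t)\le N(\tau)+N'(t)$. Taking $\tau=m$ gives the last claim.

Let $a\ge1$ be an integer. Taking $\tau=a$ gives $\P(T>a+b)\le\P(T>a)\P(T>b)$; in particular, $T$ is almost surely finite. Next let $\tau$ be the earlier of $T$ and the time of the $a$th request. Then $\{Q>a\}=\{\tau<T\}$ is determined at time $\tau$, and $Q\le a+Q'$. So $\P(Q>a+b)\le\P(Q>a)\P(Q>b)$. Finally let $\tau$ be the earlier of $m$ and the time of the $a$th request. Then $\{N(m)\ge a\}$ is determined at time $\tau$, and $N(m)\le a+N'(m)$. So $\P(N(m)\ge a+b)\le\P(N(m)\ge a)\P(N(m)\ge b)$. Induction on $j$ completes the proof.
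\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ell=\ln(1/\delta)\ge\ln2$ and $I=\lfloor\log_2m\rfloor$. Abbreviate $\Lambda=\Lambda(\eps,\delta)$, $\B=\B_{\hk}(m,\delta)$, $\Gamma=\Gamma(m,\delta)$, and $\psi=\psi_m$. Clearly $\Gamma\ge\ell$, so the following three inequalities suffice.

\paragraph{($\Lambda\lesssim\B+\ell$)}
Let $b=\lfloor11\B+9\ln(6/\delta)\rfloor+1$. Lemma~\ref{lem:path}, applied with $\delta/3$, gives $\P(N(m)\ge b)\le4\delta/3\le\sqrt\delta$. By Lemma~\ref{lem:restart},
\[
\P(Q>12b)\le\P(T>2m)+2\,\P(N(m)\ge6b)\le\delta^2+2\delta^3\le\delta .
\]
Hence $\Lambda\le12b$.

\paragraph{($\B\lesssim\Gamma$)}
Let $a_i'=2^i\Delta\F[Z_{i+1}]$. These variables are independent, $a_i'$ has the law of $a_i$, and $a_{i+1}\le2a_i'$. Also $a_0\le1$. By the first inequality in \eqref{eq:ville}, with probability at least $1-\delta/2$,
\[
\hk(S_m)\le3+4\sum_{i=0}^Ia_i'+\ln(2/\delta).
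\]
Fix $\lambda\in(0,1]$. By independence and \eqref{eq:mgf}, $\E\exp(\frac\lambda{10}\sum_{i\le I}a_i')\le e^{\psi(\lambda)}$. So with probability at least $1-\delta/2$ we have $\sum_{i\le I}a_i'\le10(\psi(\lambda)+\ln(2/\delta))/\lambda$. Since $\ln(2/\delta)\le2\ell$, it follows that $\B\le90(\psi(\lambda)+\ell)/\lambda$. Now take the infimum over $\lambda$.

\paragraph{($\Gamma\lesssim\Lambda+\ell$)}
Let $\xi_1,\xi_2,\ldots$ be independent standard exponential variables, independent of the data. Let $x_t$ arrive at time $\tau_t=\xi_1+\cdots+\xi_t$, and let $\Pi(y)$ be the number of arrivals in $[0,y]$. The pairs $(\tau_t,x_t)$ form a Poisson process $\eta$ on $[0,\infty)\times\cX$. Define
\[
A=\int_0^{\tau_T}\Delta_{\Pi(y)}\,dy=\sum_{t=1}^T\xi_t\Delta_{t-1},
\qquad\quad \lambda=\frac{\ell}{64(\Lambda+\ell)} .
\]
We bound $\E e^{8\lambda A}$ from both sides.

Given the first $t-1$ arrivals, the variables $e^{\xi_t\Delta_{t-1}/2}$ and $2^{-\ind\{x_t\in\DIS(V_{t-1})\}}$ are independent, with means $(1-\Delta_{t-1}/2)^{-1}$ and $1-\Delta_{t-1}/2$. Their running product is therefore a nonnegative martingale. Stopping at $T$ and using Fatou's lemma, we get $\E e^{(A-2Q)/2}\le\E[e^{A/2}2^{-Q}]\le1$. Since $16\lambda\le1/2$, the Cauchy--Schwarz and Jensen inequalities give
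\[
\big(\E e^{8\lambda A}\big)^2\le\E e^{16\lambda(A-2Q)}\;\E e^{32\lambda Q}\le\E e^{32\lambda Q}.
\]
Lemma~\ref{lem:restart} gives $\P(Q>j\Lambda)\le\delta^j$, and $32\lambda\Lambda\le\ell/2$. Thus
\begin{equation}\label{eq:Aup}
\big(\E e^{8\lambda A}\big)^2\le\sum_{j\ge0}\delta^j\,\delta^{-(j+1)/2}\le4\delta^{-1/2}.
\end{equation}

For the other side, let $\mathcal E=\{\Pi(m/2)<T\}$ and $\tilde a_i=2^i\Delta_{\Pi(2^{i-1})}$. The minimality of $m$ gives $\P(T\ge m)>\delta$, and Markov's inequality gives $\P(\Pi(m/2)<m)\ge1/2$. By independence, $\P(\mathcal E)\ge\delta/2$. Likewise $\Pi(2^{i-1})\le2^i$ with probability at least $1/2$, independently of the data, and then $\tilde a_i\ge a_i$. Using \eqref{eq:mgf}, we obtain
\[
\E e^{2\lambda\tilde a_i}\ge\tfrac12+\tfrac12\E e^{2\lambda a_i}\ge\big(\E e^{2\lambda a_i}\big)^{1/2}\ge\big(\E e^{\lambda n_{i+1}}\big)^{1/2}.
\]
On $\mathcal E$ we have $\tau_T>m/2\ge2^{I-1}$. Integrating over the intervals $[2^{i-2},2^{i-1}]$ then shows that $A\ge\frac14\sum_{i=0}^I\tilde a_i$. Adding points to $\eta$ can only shrink the version space at a given real time. Hence $\ind_{\mathcal E}$ and all the $\tilde a_i$ are bounded nonincreasing functions of $\eta$. By Harris's inequality and $n_0\le1$,
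\begin{equation}\label{eq:Alow}
\E e^{8\lambda A}\ge\E\Big[\ind_{\mathcal E}\prod_{i=0}^Ie^{2\lambda\tilde a_i}\Big]\ge\frac\delta2\prod_{i=0}^I\big(\E e^{\lambda n_{i+1}}\big)^{1/2}\ge\frac\delta2\,e^{(\psi(\lambda)-\lambda)/2}.
\end{equation}
Comparing \eqref{eq:Aup} and \eqref{eq:Alow} gives $\psi(\lambda)\le\lambda+2\ln(2/\delta)+\ln4+\ell/2\le7\ell$. Therefore $\Gamma\le8\ell/\lambda=512(\Lambda+\ell)$.
\end{proof}

We next determine the leading constant. For $m\ge1$, let
\[
L_m=\sum_{t=1}^m\frac{w_t}{t},\qquad\quad s_m=1+\max_{t\le m}w_t .
\]
By \eqref{eq:loo}, $L_m=\sum_{r<m}u_r=\E N(m)$, and
\begin{equation}\label{eq:us}
u_r\le\frac{s_m}{r+1}\qquad(0\le r<m).
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $m=M(\eps,1/2)$, $L=L_m$, and $s=s_m$. There are universal constants $c,C>0$ such that, for every $\delta\in(0,1/2]$,
\[
\max\big\{cL,\;L-C\sqrt{sL}\big\}\;\le\;\Lambda(\eps,\delta)\;\le\;L+C\Big(\sqrt{sL\ln(1/\delta)}+s\ln(1/\delta)\Big).
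\]
In particular, $\Lambda(\eps,\delta)\lesssim L+s\ln(1/\delta)\lesssim s\ln(m/\delta)$.
\end{theorem}

The proof rests on a concentration inequality for $N(m)$. Like \citet{A16}, we use the Doob martingale of a monotone Markov chain. His basic variance bound is in terms of the largest possible jump. That is too large here, because a single rare example may collapse the version space. We bound the second moment of the jump directly.

\begin{lemma}\label{lem:conc}
For any $m\ge1$, $\mathrm{Var}\,N(m)\le5s_mL_m$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
N(m)\le L_m+22\sqrt{s_mL_m\ln(2/\delta)}+41\,s_m\ln(2/\delta).
\]
\end{lemma}
\begin{proof}
Write $N=N(m)$, $L=L_m$, $s=s_m$, and $u_r(\cH)=\E\,\Delta\cH[S_r]$ for fixed $\cH$. The Doob martingale of $N$ is $Y_t=N(t)+\sum_{r<m-t}u_r(V_t)$. Fix $t<m$, condition on $S_t$, and put $\cH=V_t$ and $n=m-t-1$. Then $Y_{t+1}-Y_t=\xi-\E\xi$, where
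\[
\xi=\ind\{x_{t+1}\in\DIS(\cH)\}-\sum_{r<n}g_r,\qquad g_r=u_r(\cH)-u_r(\cH[x_{t+1}]).
\]
We have $0\le g_r\le u_r(\cH)$ and $\E g_r=u_r(\cH)-u_{r+1}(\cH)$. These means telescope, so
\[
\E\Big(\sum_{r<n}g_r\Big)^2\le2\sum_{r<n}u_r(\cH)\sum_{r\le r'<n}\E g_{r'}\le2\sum_{r<n}u_r(\cH)^2 .
\]
By \eqref{eq:us}, $u_r(\cH)\le\min\{\Delta_t,s/(r+1)\}$. The right-hand side is thus at most $2\int_0^\infty\min\{\Delta_t,s/y\}^2dy=4s\Delta_t$. As $\xi$ is a difference of nonnegative variables, $\E\xi^2\le\Delta_t+4s\Delta_t\le5s\Delta_t$. Removing the conditioning and summing over $t$ gives the variance bound.

Let $D=\sum_{t<m}\Delta_t$ and $\lambda\in(0,1]$. Since $\xi\le1$, and $e^y\le1+y+y^2$ for $y\le1$, we have $\E[e^{\lambda(Y_{t+1}-Y_t)}\mid S_t]\le e^{5\lambda^2s\Delta_t}$. Hence $\E e^{\lambda(N-L)-5\lambda^2sD}\le1$. Similarly, $1-(1-e^{-1})\Delta_t\le e^{-\Delta_t/2}$ gives $\E e^{D/2-N}\le1$. Let $\ell=\ln(2/\delta)$. With probability at least $1-\delta$,
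\[
N-L\le5\lambda sD+\ell/\lambda\qquad\text{and}\qquad D\le2N+2\ell .
\]
For $\lambda\le1/(20s)$, these imply $N-L\le20\lambda sL+\ell+2\ell/\lambda$. Take $\lambda=\min\{1/(20s),\sqrt{\ell/(sL)}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We have $L\ge\P(T\le m)\ge1/2$, and $w_t=tu_{t-1}\le L$ for $t\le m$. Hence $s\le3L$. We will also use
\begin{equation}\label{eq:mom}
\E\Delta_t^r\le u_{\lfloor t/r\rfloor}^r\qquad(r=1,2,\ldots).
\end{equation}
This holds because $V_t$ is contained in the version spaces of $r$ disjoint subsamples of size $\lfloor t/r\rfloor$, which are independent.

\paragraph{Upper bound.}
Cut the data into consecutive samples $W_1,W_2,\ldots$ of size $m$, and let $b_j=m\,\Delta\F[W_j]$. The $b_j$ are i.i.d. By \eqref{eq:mom}, \eqref{eq:us}, and $u_m\le u_{m-1}$, we have $\E b_j^r\le(rs)^r$ for all $r\ge1$. Since $r^r\le e^rr!$, it follows that $\E e^{b_j/(2es)}\le2$. Given $W_1,\ldots,W_j$, the number of requests in $W_{j+1}$ is at most a binomial variable with mean $b_j$. Let $J=\lceil\log_2(4/\delta)\rceil$. Each of the following fails with probability at most $\delta/4$:
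\[
T\le Jm,\qquad N(Jm)-N(m)\le2\sum_{j<J}b_j+\ln\frac4\delta,\qquad \sum_{j<J}b_j\le2es\Big(J\ln2+\ln\frac4\delta\Big).
\]
The first follows from Lemma~\ref{lem:restart}, the second as in \eqref{eq:ville}, and the third from Markov's inequality. Together they give $Q-N(m)\lesssim s\ln(1/\delta)$. Lemma~\ref{lem:conc}, applied with $\delta/4$, completes the upper bound. The last assertion of the theorem follows because $L\le s(1+\ln m)$.

\paragraph{Lower bound.}
It is enough to treat $\delta=1/2$. By Lemma~\ref{lem:path}, Jensen's inequality, and Theorem~\ref{thm:main},
\[
L\le6\,\E\hk(S_m)\le6\,\Gamma(m,1/2)\lesssim\Lambda(\eps,1/2).
\]
For the second term, let $1\le t<m$ and $j=\lfloor(m-1)/t\rfloor\ge m/(2t)$. Lemma~\ref{lem:restart} gives $1/2<\P(T>m-1)\le e^{-j\P(T\le t)}$, so $\P(T\le t)\le2t/m$. By Cauchy--Schwarz, \eqref{eq:mom}, and \eqref{eq:us},
\[
\E(N(m)-Q)_+=\sum_{t=1}^{m-1}\E\big[\Delta_t\ind\{T\le t\}\big]\le\sum_{t=1}^{m-1}\frac{2s}t\sqrt{\frac{2t}m}\le6s .
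\]
Markov's inequality and the variance bound of Lemma~\ref{lem:conc} now show that $Q\ge L-5\sqrt{sL}-30s$ with probability at least $3/5$. The same bound therefore holds for $\Lambda(\eps,1/2)$. Finally, $s\le\sqrt{3sL}$.
\end{proof}

The next corollary says what these theorems mean for the original compression set size.

\begin{corollary}[Characterization of CAL]\label{cor:char}
Let $m=M(\eps,1/2)$ and $\nu=1+\max_{t\le m}\B_{\hn}(t,1/2)$, and let $\delta\in(0,1/2]$.
\begin{enumerate}
\item $\Lambda(\eps,1/2)\asymp\E\hk(S_m)\asymp L_m$.
\item $\nu\lesssim\Lambda(\eps,\delta)\lesssim\nu\ln(m/\delta)$.
\item For fixed $\delta$, along any sequence of problems $(\F,P,f^*,\eps)$ with $\Lambda(\eps,\delta)/\nu\to\infty$, we have $\Lambda(\eps,\delta)/L_m\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:sharp}, $s_m\le3L_m$, and Lemma~\ref{lem:path}. For $t\le m$ we have $\hn(S_t)\le N(m)$, so Markov's inequality gives $\nu\le1+2L_m\lesssim\Lambda(\eps,\delta)$.

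We now show that $s_m\lesssim\nu$. Let $1\le t\le m$. By Lemma~\ref{lem:comp}, $t\Delta_t\le\frac52\hn(S_t)+2\ln4$ with probability at least $3/4$. Hence $\P(t\Delta_t>3\nu)\le3/4$. For $1\le j\le t$, apply this to $j$ disjoint subsamples of size $\lfloor t/j\rfloor\ge t/(2j)$, to get $\P(t\Delta_t>6\nu j)\le(3/4)^j$. For $j>t$ this probability is zero. So $tu_t\le24\nu$, and $s_m\lesssim\nu$ by \eqref{eq:loo}. Theorem~\ref{thm:sharp} now gives the second claim. For the third, $\Lambda(\eps,\delta)\lesssim_\delta L_m$ implies $s_m/L_m\to0$, and Theorem~\ref{thm:sharp} applies again.
\end{proof}

\section{Applications}

We now evaluate these quantities for the two families of problems treated by \citet{WHE15}.

\subsection{Linear Separators under Gaussian Mixtures}

Let $\F$ be the class of linear separators on $\R^k$: the classifiers $\sign(g)$, where $g$ is an affine function that is not identically zero and $\sign(0)=+1$. This includes the two constant classifiers. Define
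\[
\rho(x)=\inf\{\er(h):h\in\F,\ h(x)\ne f^*(x)\},\qquad G(r)=P(\rho<r).
\]
Expectations of functions of $\rho$ are taken under $P$. We first reduce the label complexity to these deterministic quantities, in the spirit of the comparison of random polytopes with floating bodies \citep{BL88}. We use the following theorem of \citet[Theorem 16]{HLO23}. If $U_1,U_2,\ldots$ are i.i.d.\ in $\R^k$ and $\alpha=\inf_{v\ne0}\P(v\cdot U_1\le0)>0$, then some $n\le(3k+1)/\alpha$ satisfies $\P(0\in\mathrm{conv}\{U_1,\ldots,U_n\})\ge1/2$.

\begin{lemma}\label{lem:lin}
Suppose that every hyperplane has probability zero under $P$. Then for all $t\ge0$,
\[
\E(1-\rho)^t\le u_t\le2\,\E\,2^{-t\rho/(3k+1)} .
\]
Consequently, $\E\min\{m,1/\rho\}\lesssim\Lambda(\eps,1/2)\lesssim\E\min\{m,k/\rho\}$ for $m=M(\eps,1/2)$.
\end{lemma}
\begin{proof}
A classifier $h$ lies in $V_t$ with probability $(1-\er(h))^t$, which gives the lower bound on $u_t$. For the upper bound, let $t\ge1$ and $f^*=\sign(g^*)$. Fix $x$ with $g^*(x)\ne0$ and $\rho(x)>0$. Let $y_j=f^*(x_j)$ and $U_j=y_j(x_j-x)$. Almost surely, $y_jg^*(x_j)>0$ for all $j$, and any $k$ or fewer of the $U_j$ are linearly independent.

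Suppose $x\in\DIS(V_t)$. Then some nonzero affine $g$ has $f^*(x)g(x)\le0$ and $y_jg(x_j)\ge0$ for all $j\le t$. By adding a nonnegative multiple of $g^*$, we may assume $g(x)=0$. The function remains nonzero, since a positive multiple makes $y_1g(x_1)>0$. Thus some $v\ne0$ has $v\cdot U_j\ge0$ for all $j\le t$. A convex combination of the $U_j$ equal to $0$ could use only those in $v^\perp$. There are at most $k-1$ of these, and they are linearly independent. Hence $0\notin\mathrm{conv}\{U_1,\ldots,U_t\}$.

For any $v\ne0$, $\P(v\cdot U_1\le0)$ is the error rate of a separator whose boundary passes through $x$. An arbitrarily small translation of it misclassifies $x$, so $\alpha\ge\rho(x)$. Applying the cited theorem to disjoint groups of $n$ points gives $\P(x\in\DIS(V_t))\le2^{-\lfloor t/n\rfloor}\le2\cdot2^{-t\rho(x)/(3k+1)}$. This bound is trivial when $\rho(x)=0$, so we may integrate it over $x$. The last claim follows by summing over $t<m$ and using Corollary~\ref{cor:char}.
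\end{proof}

\begin{lemma}\label{lem:gauss}
Let $P$ be a nonsingular Gaussian on $\R^k$, let $p\in[0,1/2]$ be the probability of the rarer label, and let $\gamma=(k-1)/2$. For $r\in(0,1]$:
\begin{enumerate}
\item[(i)] $G(r)\lesssim_kr$ if $r\le p/16$, and $G(r)\ge r$ if $r\le1/2$;
\item[(ii)] $G(r)\lesssim_kr\ln^\gamma(e/r)$ always, and $G(r)\gtrsim_kr\ln^\gamma(e/r)$ if $r\ge2p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $G$ is unchanged by an affine change of coordinates or an exchange of the labels. So let $P$ be standard, write $x=(z,x')\in\R\times\R^{k-1}$, and let $f^*=\sign(z-R)$ with $R\in[0,\infty]$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, so that $p=\bar\Phi(R)$.

(i) If $z<R$, translating the boundary shows that $\rho(x)\le\bar\Phi(z)-p$. This gives $G(r)\ge r$ for $r\le1/2$.

Now let $\er(h)<r\le p/16$. A classifier that is nonincreasing in $z$ has conditional error at least $p$ given any $x'$. Therefore $h=\sign(z-R-a-v\cdot x')$ for some $a$ and $v$. Put $b=|a|+\|v\|$. With probability at least $\bar\Phi(1)>1/8$ over $x'$, we have $|a+v\cdot x'|\ge b$. In that case, since $R\ge0$, the conditional error is at least $\bar\Phi(R)-\bar\Phi(R+b)$. The hazard rate $\varphi/\bar\Phi$ is increasing, and its value $\zeta=\varphi(R)/p$ at $R$ is at least $R$. Hence
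\[
r>\tfrac18\,p\,(1-e^{-\zeta b}).
\]
As $8r/p\le1/2$, this implies $\zeta b\le16r/p$, that is, $b\le b_0:=16r/\varphi(R)$. Note that $Rb_0\le\zeta b_0\le1$. Every point misclassified by $h$ satisfies $|z-R|\le b_0W$, where $W=\max\{1,\|x'\|\}$. On this region $\varphi(z)\le\varphi(R)e^{R|z-R|}\le\varphi(R)e^W$. The region does not depend on $h$, so
\[
G(r)\le2b_0\varphi(R)\,\E[We^W]=32r\,\E[We^W]\lesssim_kr.
\]

(ii) For $b\ge0$, the standard tail estimates are $P(\|x\|\ge b)\asymp_k(1+b)^{k-2}e^{-b^2/2}$ and $\bar\Phi(b)\asymp(1+b)^{-1}e^{-b^2/2}$. They give
\begin{equation}\label{eq:chi}
P\big(\bar\Phi(\|x\|)<q\big)\asymp_kq\ln^\gamma(e/q)\qquad(0<q\le1).
\end{equation}
The least probability of a closed halfspace containing $x$ is $\bar\Phi(\|x\|)$. Either this halfspace or the constant $-1$ misclassifies $x$, so $\rho(x)\le p+\bar\Phi(\|x\|)$. For $r\ge2p$, the lower bound follows from \eqref{eq:chi} with $q=r/2$. Conversely, if $\rho(x)<r$, then $x$ is labeled $+1$ by $f^*$ or by a classifier with error rate below $r$. Hence $\bar\Phi(\|x\|)<p+r$. For $r>p/16$ we have $p+r<17r$, and the upper bound follows from \eqref{eq:chi}, or from $G\le1$ if $17r>1$. For $r\le p/16$ it follows from (i).
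\end{proof}

\begin{theorem}\label{thm:gauss}
Let $\F$ be the class of linear separators on $\R^k$, and let $\eps\in(0,1/8]$ and $\delta\in(0,1/2]$. If $P$ is a mixture of $K$ nonsingular Gaussians, then for every target,
\[
\Lambda(\eps,\delta)\lesssim_kK\Big(\ln\frac1\eps\Big)^{\frac{k-1}2}\ln\frac1{\eps\delta}.
\]
If $P$ is a single nonsingular Gaussian and $p$ is the probability of the rarer label, then
\[
\Lambda(\eps,1/2)\asymp_k\Big(\ln\frac1{\max\{p,\eps\}}\Big)^{\frac{k+1}2}+\ln\frac1\eps .
\]
\end{theorem}
\begin{proof}
Let $m=M(\eps,1/2)$ and $\gamma=(k-1)/2$. By \eqref{eq:vc}, $\ln m\lesssim_k\ln(1/\eps)$. For a single Gaussian and $t\ge1$, Lemmas~\ref{lem:lin} and~\ref{lem:gauss} give
\[
u_t\le2\sum_{j\ge1}G(j/t)\,2^{-(j-1)/(3k+1)}\lesssim_k\frac{\ln^\gamma(et)}t ,
\]
so $w_t\lesssim_k\ln^\gamma(et)$. For a mixture, condition on the component that generated each point. A point that is indispensable in $S_t$ is also indispensable in the subsample from its own component, and that subsample has size at most $t$. Therefore
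\begin{equation}\label{eq:mix}
w_t\lesssim_kK\ln^\gamma(et).
\end{equation}
The first claim now follows from Theorem~\ref{thm:sharp}.

For the second, some separator has error rate $2\eps$. So $1/2\ge\P(T>m)\ge1-2\eps m$, which gives $m\ge1/(4\eps)\ge2$ and $\ln(em)\asymp_k\ln(1/\eps)$. By Lemma~\ref{lem:lin},
\[
\Lambda(\eps,1/2)\asymp_k\E\min\{m,1/\rho\}=1+\int_{1/m}^1\frac{G(r)}{r^2}\,dr .
\]
By Lemma~\ref{lem:gauss}, and up to constants depending on $k$, the right-hand side lies between the values of $\ln^{\gamma+1}(e/\max\{cp,1/m\})+\ln(em)$ at $c=2$ and at $c=1/16$. Both have the stated order.
\end{proof}

Taking $p\le\eps$ shows that, for fixed $k$, $K$, and $\delta$, the worst-case rate is exactly $(\ln(1/\eps))^{(k+1)/2}$. The upper bound of \citet{WHE15} is of order $(\ln(1/\eps))^k\ln(\ln(1/\eps)/\delta)$ and assumes diagonal covariance matrices. The lower bound of \citet{EW12} on the number of requests has exponent $(k-1)/2$. For a constant target and one Gaussian, \eqref{eq:mix} is the classical bound on the number of vertices of a Gaussian polytope \citep{R70}. What is needed here is that it holds uniformly over targets.

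\subsection{Axis-aligned Rectangles under Product Distributions}

A rectangle classifier on $\R^k$ is positive exactly on a product of closed intervals.

\begin{theorem}\label{thm:rect}
Let $P$ be a product distribution on $\R^k$ whose marginals have continuous distribution functions. Let $\F$ be any class of rectangles, and suppose that $p=P(f^*=+1)>0$. For all $\eps,\delta\in(0,1/2]$,
\[
\Lambda(\eps,\delta)\lesssim k\ln\frac1\eps+\frac kp\ln\frac1\delta .
\]
\end{theorem}
\begin{proof}
Let $R_t$ be the smallest rectangle containing the positive points of $S_t$, or the empty set if there are none. Every classifier in $V_t$ is positive on $R_t$. In any sample, at most $2k$ positive points lie outside the rectangle spanned by the other positive points. By exchangeability, $\E[p-P(R_t)]\le2k/(t+1)$. Let $t_0=\lceil8k/p\rceil$. Markov's inequality gives $\P(P(R_{t_0})<p/2)\le1/2$. Using disjoint subsamples, we get $\P(P(R_t)<p/2)\le2^{-\lfloor t/t_0\rfloor}$.

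Fix $t\ge t_0$, and condition on a sample $S_t$ with $P(R_t)\ge p/2$. Let $I_1,\ldots,I_k$ be the sides of the target, and let $p_1,\ldots,p_k$ be their marginal probabilities, so that $p=\prod_jp_j$. For a point $x$, let $J_j$ be the open interval between $I_j$ and the $j$th coordinate of $x$; it is empty if that coordinate lies in $I_j$. Write $p_jz_j(x)$ for its marginal probability. Replacing the $j$th side of $R_t$ by $J_j$ produces a box of negative points with probability at least $z_j(x)p/2$. These $k$ boxes are disjoint, and any rectangle containing $R_t$ and $x$ contains all of them. Hence, for negative $x$,
\[
\P\big(x\in\DIS(V_{2t})\mid S_t\big)\le\exp\Big(-\frac{tp}2\sum_{j=1}^kz_j(x)\Big).
\]
Under $P$ the $z_j$ are independent, and they all vanish on positive points. By continuity of the marginals,
\[
\int e^{-tpz_j/2}\,dP\le p_j+2\int_0^\infty e^{-tpy/(2p_j)}\,dy=p_j\Big(1+\frac4{tp}\Big).
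\]
So the negative part of $\DIS(V_{2t})$ has conditional expected probability at most $p(1+4/(tp))^k-p\le8k/t$. The positive part always has probability at most $p-P(R_t)$. Altogether,
\[
u_{2t}\le\frac{10k}t+2^{-\lfloor t/t_0\rfloor}\qquad(t\ge t_0).
\]
Since $u_r\le1$ and $u_r$ is nonincreasing, we obtain $s_m\lesssim t_0$ and $L_m\lesssim t_0+k\ln(1+m/t_0)$ for every $m$. The VC dimension is at most $2k$, so \eqref{eq:vc} gives $\ln(1+M(\eps,1/2)/t_0)\lesssim\ln(1/\eps)$. Now apply Theorem~\ref{thm:sharp}.
\end{proof}

For rectangles of probability at least $p$, \citet{WHE15} prove that $\B_{\hn}(t,\delta)\lesssim(k/p)\ln(8k/\delta)$. Even with the refinement \eqref{eq:old}, this gives a label complexity bound of order at least $(k/p)\ln(k/\delta)\ln(1/\eps)$. They also prove a lower bound (their Theorem 15). Under the uniform distribution on $(0,1)^k$, with $k\ge2$, $p\le1/4$, $\eps<1/(8k)$, and $\delta\le1/2$, every active learner needs at least $k\log_2(1/(4k\eps))-1$ labels for some such target. In that setting, Theorem~\ref{thm:rect} shows that CAL is minimax optimal up to a universal constant, once $\eps$ is small enough in terms of $k$, $p$, and $\delta$.

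\section{A Label Complexity Bound for Agnostic Active Learning}\label{sec:noise}

As in \citet{WHE15}, realizable estimates transfer to noisy problems through the disagreement coefficient
\[
\theta(r_0)=\max\Big\{1,\ \sup_{r>r_0}\frac{\Delta\{h\in\F:P(h\ne f^*)\le r\}}{r}\Big\}.
\]
In this section the labels may be random, $\er(h)$ is the probability that $h$ mispredicts the label, and $f^*$ minimizes $\er$ over $\F$. Assume that, for some $a\ge1$,
\begin{equation}\label{eq:noise}
P(h\ne f^*)\le a\,(\er(h)-\er(f^*))\qquad\text{for all }h\in\F .
\end{equation}
\citet{HY12} show that, given enough unlabeled data, the algorithm RobustCAL reaches excess error $\eps$ with probability at least $1-\delta$ using
\[
O\Big(a^2\theta(a\eps)\Big(d\ln(e\theta(a\eps))+\ln\frac{\ln(1/\eps)}\delta\Big)\ln\frac1\eps\Big)
\]
labels, where $d$ is the VC dimension of $\F$.

\begin{corollary}
Let $\F$ be the class of linear separators on $\R^k$, and let $P$ be a mixture of $K$ nonsingular Gaussians. Then $\theta(r_0)\lesssim_kK(\ln(e/r_0))^{(k-1)/2}$ for $r_0\in(0,1)$. Under \eqref{eq:noise}, for $\eps\in(0,1/8]$ and $\delta\in(0,1/2)$, the label complexity of RobustCAL is
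\[
O_{k,K,a}\Big(\Big(\ln\frac1\eps\Big)^{\frac{k+1}2}\ln\frac{\ln(1/\eps)}\delta\Big).
\]
\end{corollary}
\begin{proof}
The coefficient depends only on $\F$, $P$, and $f^*$, so we may compute it with noiseless labels. Radii $r>1/2$ contribute at most $2$. For $r\le1/2$, let $t=\lfloor1/r\rfloor$, so that $(1-r)^t\ge1/4$. By Lemma~\ref{lem:lin}, the numerator in the definition of $\theta$ is at most $P(\rho\le r)\le4u_t\le4r\,w_{t+1}$. Now apply \eqref{eq:mix}, and then the cited bound with $\theta(a\eps)\le\theta(\eps)$.
\end{proof}

The corresponding exponents in \citet{WHE15} are $k-1$ for $\theta$ and $k+1$ for the label complexity.

\appendix
\section{Separation from the Earlier Characterization}\label{app:sep}

Let $P$ be uniform on $\cX=(0,1]$, let $h_z$ be positive exactly on $(0,z]$, and let $f^*=h_0\equiv-1$. For $\eps\le1/4$, consider
\[
\F_1=\{h_z:z\in[0,1]\},\qquad\F_2=\{h_z:z\in[0,2\eps]\cup\{1\}\}.
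\]
Both classes have VC dimension $1$ and $\theta\equiv1$. In both, $\hn(S_t)=1$ for all $t\ge1$, and $T$ is the first $t$ with $x_t\le\eps$. So they have the same function $\B_{\hn}$ and the same function $M(\eps,\cdot)$, with $m=M(\eps,1/2)\asymp1/\eps$. For $\F_1$ we have $w_t=1$, and Theorem~\ref{thm:sharp} gives $\Lambda(\eps,\delta)=(1+o(1))\ln(1/\eps)$ for fixed $\delta$. For $\F_2$ we have $u_t\le2\eps$ for $t\ge1$. Hence $L_m\le1+2\eps m\lesssim1$ and $\Lambda(\eps,\delta)\lesssim\ln(1/\delta)$.

Thus any general upper and lower bounds expressed through $\B_{\hn}$, $M(\eps,\cdot)$, $\theta$, and the VC dimension must sometimes differ by a factor of order $\ln(1/\eps)$. These two classes also attain the two ends of the second claim of Corollary~\ref{cor:char}, for fixed $\delta$.

Finally, we show that the additive term in Theorem~\ref{thm:main} cannot be dropped. Let $\ell=\ln(1/\delta)\to\infty$. In both examples below, $T$ is the first $t$ with $x_t\le1/2$, so $m=M(\eps,\delta)=\lceil\log_2(1/\delta)\rceil$.

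First take $\F_1$ with $\eps=1/2$. Every $n_i$ is at most $1$, so $\B_{\hk}(m,\delta)\lesssim\ln\ell$. However, $\P(Q>n)\ge\P(x_1>\cdots>x_n>1/2)=2^{-n}/n!$, so $\Lambda(\eps,\delta)\gtrsim\ell/\ln\ell$.

For the other direction, take $\eps=1/4$, and let the class consist of $h_0$, $h_{1/2}$, and all classifiers that are positive at a single point of $(0,1/2]$. The first request eliminates $h_{1/2}$, so $\Lambda(\eps,\delta)=1$. Almost surely, every sample point in $(0,1/2]$ is indispensable. Hence $\hk(S_m)$ is binomial with more than $m/2$ trials and success probability $1/2$, and $\B_{\hk}(m,\delta)\gtrsim\ell$.

\end{document}
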